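# One cumulative order bound makes robust inventory management PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the computational complexity of single-item inventory management with cumulative orders, a standard test problem of multistage robust optimization, is determined. Without cumulative bounds, the problem is known to reduce to a linear program of polynomial size. We prove that a single bound on the total order makes it PSPACE-complete, even with continuous orders, interval demands and fixed stationary costs. The robust value of perfect information is equally hard to compute. Under standard complexity assumptions, the problem has neither a compact reformulation with certificates nor compact optimal decision rules. An approximation scheme shows that the difficulty lies in obtaining high accuracy.

## 1 Introduction

Many planning problems require decisions to be taken while uncertain data are revealed one period at a time. Multistage robust optimization asks for the nonanticipative policy of least worst-case cost over a given uncertainty set [4]. The optimal value is usually approximated, either from above through decision rules or from below through finitely many scenarios.

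A standard test problem is *inventory management with cumulative orders*, derived from the supply contracts of [3] and used in [6], [13] and [20]. A retailer stocks one item, faces interval demands and pays linear costs, and a contract bounds the cumulative orders. When these bounds are absent, Bertsimas, Iancu and Parrilo [5] proved that affine policies are optimal and can be found by linear programming. They also showed by example that cumulative bounds can destroy this property. In [13] the exact optimum is obtained from the tree of all vertices of the uncertainty set, whose size is exponential in the horizon.

Maggioni, Bertocchi, Dabbene and Tempo [13] propose to rewrite a multistage problem as a *robust problem with certificates*, in which a single "for all, there exists" replaces the alternation of decisions and observations. If the certificates are chosen path by path, this is only a relaxation (Example 1 below), and the later work [14] samples trees instead. A question remains: *can some other compact reformulation remove the alternation, at least for the inventory problem itself?* One might hope so, since the state has only two coordinates and all value functions are convex.

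The published complexity results that we know do not settle this. Two-stage robust linear programs are NP-hard [4], and quantified linear programs are coNP-hard [19]. Multistage robust problems with discrete recourse are complete for levels of the polynomial hierarchy or for PSPACE [10], [11]; see also [17]. These reductions use discrete decisions or a state whose dimension grows with the instance. For a single item with convex costs, the closest result is the #P-hardness of *stochastic* inventory control [12], whose robust counterpart is the tractable problem of [5].

In this paper, we show that the inventory problem with cumulative orders is PSPACE-complete. One bound on the total order suffices, and the costs and relative uncertainty level may be fixed at the values used in [13]. To the best of our knowledge, not even NP-hardness had been established for this model.

The proof rests on three observations.

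- One period of the robust recursion computes an expectation. This is the replication argument of binomial option pricing [7].
- Two periods linked by the lower bound on the second order let the adversary choose between two distributions with equal means, as in uncertain volatility models [2].
- The single kink created by the cumulative bound can be averaged into a parabola plus a small perturbation that encodes any Boolean circuit. The parabola keeps the value functions convex, while the perturbation carries a game against nature [16].

The second observation, as a fact about the inventory model, and the third are the new ingredients.

The paper is organized as follows. Section 2 states the model and the main theorem, and treats the one-period, two-period and multistage cases in turn. Section 3 draws consequences for lower bounds, certificates and decision rules. Section 4 gives an approximation scheme, and Section 5 concludes. The longer proofs are in the appendices.

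## 2 Problem formulation

### 2.1 Notation

There are $H$ stages and $T=H-1$ periods. In period $t$ an order $x_t$ is placed, and then a demand $\xi_t\in[a_t,b_t]$ is observed, where $0\le a_t\le b_t$. The order may depend only on $\xi_1,\dots,\xi_{t-1}$. We write $\Xi=\prod_t[a_t,b_t]$ and $u^+=\max\{u,0\}$, and call $w_t=b_t-a_t$ the *width* of period $t$. All data are rational and encoded in binary. For the complexity classes, and for the PSPACE-completeness of quantified Boolean formulas, we refer to [1].

### 2.2 Inventory management with cumulative orders

Given nonnegative ordering, holding and backlogging costs $d_t,h_t,p_t$, the problem is

$$
\begin{aligned}
\mathrm{RO}_H:=\min_{x_1,\dots,x_T(\cdot)}\ \max_{\xi\in\Xi}\ &\sum_{t=1}^T\big(d_tx_t+\max\{h_tI_t,-p_tI_t\}\big)\\
\text{s.t. }\ &I_0=0,\qquad I_t=I_{t-1}+x_t-\xi_t,\\
&\underline x_t\le x_t\le\bar x_t,\qquad \underline s_t\le x_1+\dots+x_t\le\bar s_t .
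\end{aligned}\tag{1}
$$

The constraints must hold for all $t$ and all $\xi\in\Xi$. We assume $\underline x_t\ge0$, and the other bounds may be infinite. The cost-to-go functions are convex, so the value is unchanged if each demand is restricted to $\{a_t,b_t\}$. We call the resulting problem the *vertex tree*.

Fix rational constants $h,p>0$, $0\le d<\min\{h,p\}$ and $0<\rho\le1/3$. An instance is *basic* if its costs are $(p,d,h)$ in every period, all $\bar x_t$ are infinite, and the only cumulative bound is

$$
\sum_{t=1}^T x_t\le C\quad\text{if }p\le h,\qquad\qquad \sum_{t=1}^T x_t\ge C\quad\text{if }p\ge h.\tag{2}
$$

For $p=h$ either form may be chosen. We consider two further restrictions:

- **(A)** $\underline x_t=0$ for all $t$;
- **(B)** $[a_t,b_t]=[(1-\rho)\bar\xi_t,(1+\rho)\bar\xi_t]$ for some nominal demands $\bar\xi_t$.

The values $(p,d,h)=(11,1,10)$ and $\rho=0.3$ of [13] are allowed.

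**Theorem 1 (complexity of the inventory problem).**

1. *Deciding whether $\mathrm{RO}_H\le\gamma$, for a given instance of (1) and a rational $\gamma$, is in PSPACE.*
2. *This question is PSPACE-hard for basic instances satisfying (A), and also for basic instances satisfying (B).*
3. *For basic instances satisfying both (A) and (B), computing $\mathrm{RO}_H$ is #P-hard.*

For example, take $h=p=1$ and $d=0$. It is PSPACE-complete to minimize the worst case of $\sum_t|I_t|$ subject only to $x_t\ge0$ and $\sum_tx_t\le C$.

Part 1 is proved in Appendix B. The rest of this section proves parts 2 and 3.

### 2.3 One-period case

Consider a basic instance and set

$$
g(I)=\max\{hI,-pI\},\qquad q=\frac h{h+p},\qquad \kappa=pq .
$$

We measure demands and stock from the lower ends of the intervals:

$$
\eta_t=\xi_t-a_t\in[0,w_t],\qquad z_t=I_{t-1}+x_t-a_t .
$$

Then $I_t=z_t-\eta_t$, and the constraint $x_t\ge\underline x_t$ becomes

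$$
z_t\ge I_{t-1}-\sigma_t,\qquad \sigma_t:=a_t-\underline x_t .\tag{3}
$$

We call $\sigma_t$ the *slack* of period $t$. The letter $D$ denotes the sum of the $\eta$'s observed so far. All ordering costs are charged in the last period.

A function $V:\mathbb R\to\mathbb R$ is *admissible* if all its difference quotients lie in $[-p,h]$. Admissibility is preserved by translations, convex combinations, maxima and the addition of constants.

**Lemma 1 (one period computes an expectation).** *Let $V$ be admissible and $w>0$, and put*

$$
\Phi(D)=\kappa w+(1-q)V(D)+qV(D+w).
$$

*Then $\Phi$ is admissible, $\Phi\ge V$, and*

$$
\max_{0\le\eta\le w}\big[g(z-\eta)+V(D+\eta)\big]=\max\{hz+V(D),\ p(w-z)+V(D+w)\}.\tag{4}
$$

*The minimum of (4) over $z\in\mathbb R$ is $\Phi(D)$, attained at a point $z^*\in[0,w]$. The minimum over $z\ge\zeta$ is $\max\{\Phi(D),h\zeta+V(D)\}$, attained at $\max\{z^*,\zeta\}$.*

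*Proof.* By admissibility, $h(z-\eta)+V(D+\eta)$ is nonincreasing in $\eta$ and $p(\eta-z)+V(D+\eta)$ is nondecreasing. This gives (4). The two lines in (4) cross at

$$
z^*=\frac{pw+V(D+w)-V(D)}{h+p}\in[0,w],
$$

at height $\Phi(D)=hz^*+V(D)$. The remaining claims follow. ∎

The last period produces the only kink that we need. Write

$$
z^\circ=\frac{pw_T}{h+p},\qquad C=\sum_t a_t+z^\circ+K,\tag{5}
$$

and ignore (3) for the moment. The total order is $\sum_ta_t+D+z_T$. The function $dz+\max\{hz,p(w_T-z)\}$ has slope $d-p<0$ to the left of $z^\circ$ and slope $d+h$ to the right.

Under the upper bound in (2), the optimal decision is therefore $z_T=z^\circ-(D-K)^+$, and the cost-to-go is

$$\text{const}+dD+(p-d)(D-K)^+.$$

Under the lower bound, it is $z_T=z^\circ+(K-D)^+$, and the cost-to-go is

$$\text{const}+dD+(h+d)(K-D)^+.$$

By the choice of direction in (2), the cost-to-go is admissible in both cases. It has the form

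$$
V_{\rm last}(D)=\text{(affine function of }D)+\lambda(D-K)^+,\qquad 0<\lambda<h+p,\tag{6}
$$

with explicit coefficients, where $\lambda$ is $p-d$ or $h+d$.

### 2.4 Two-period case

Define two probability vectors on $\{0,1,2\}$ by

$$
\mu=\big((1-q)^2,\ 2q(1-q),\ q^2\big),\qquad
\nu=\frac1{1+q}\big(1-q,\ 2q(1-q),\ 2q^2\big).
$$

A direct computation gives

$$
\nu-\mu=\chi\,(1,-2,1),\qquad \chi=\frac{q^2(1-q)}{1+q}>0 .\tag{7}
$$

In particular, $\mu$ and $\nu$ have the same mean. For $h=p$ they are $(\frac14,\frac12,\frac14)$ and $(\frac13,\frac13,\frac13)$. Given a width $w$, we write $\mu V(D)=\sum_{i=0}^2\mu_iV(D+iw)$, and similarly for $\nu$.

**Lemma 2 (two periods compute a maximum).** *Consider two consecutive periods of width $w$, followed by an admissible cost-to-go $V$. Suppose that the first order is unconstrained and that the second period has slack $\delta\ge0$. Then the cost-to-go before the two periods is the admissible function*

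$$
2\kappa w+\max\Big\{\mu V(D),\ \nu V(D)-\frac{\chi h}{q^2}\,\delta\Big\}.\tag{8}
$$

*It is attained with $z_t\in[0,w]$ in both periods.*

*Proof.* Let $z$ and $\eta$ refer to the first period. By (3) and Lemma 1, we must minimize over $z$ the quantity

$$
\max_{0\le\eta\le w}\Big[g(z-\eta)+\max\big\{\Phi(D+\eta),\ h(z-\eta-\delta)+V(D+\eta)\big\}\Big].\tag{9}
$$

We claim that (9) is the maximum of the three lines

$$
L_0=p(w-z)+\Phi(D+w),\qquad L_1=hz+\Phi(D),\qquad L_2=2hz-h\delta+V(D).
$$

By (4), the first term of the inner maximum contributes $\max\{L_0,L_1\}$. For $\eta\ge z$, the second term is dominated by the first, because $V\le\Phi$. For $\eta\le z$, it contributes $2h(z-\eta)-h\delta+V(D+\eta)\le L_2$. Finally, the choice $\eta=0$ shows that (9) is at least $L_2$. This proves the claim.

The line $L_0$ decreases and the other two increase. Hence the minimum of (9) is the larger of the heights at which $L_0$ meets $L_1$ and $L_2$. Put $\theta=2h/(2h+p)=2q/(1+q)$. These heights are

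$$
qL_0+(1-q)L_1=2\kappa w+\mu V(D)
$$

and

$$
\theta L_0+(1-\theta)L_2=\theta(p+\kappa)w+\nu V(D)-(1-\theta)h\delta .
$$

Since $\theta(p+\kappa)=2\kappa$ and $1-\theta=\chi/q^2$, we obtain (8).

At $z=0$ we have $L_0\ge L_1\ge L_2$, and at $z=w$ we have $L_1\ge L_0$. So the minimizer lies in $[0,w]$. The second decision is the larger of $z-\eta-\delta$ and a point of $[0,w]$, so it also lies in $[0,w]$. ∎

**Remark 1 (neutralizing a parabola).** If $V$ is a quadratic polynomial with leading coefficient $c$, then $\nu V-\mu V=2\chi cw^2$ by (7). The choice $\delta=2cq^2w^2/h$ therefore makes the two terms of (8) equal for every $D$. If a perturbation is added to $V$, the maximum acts on the perturbation alone. The perturbation need not be convex.

### 2.5 Multistage case

A *coin game* consists of $m$ moves and a Boolean circuit $\varphi:\{0,1,2\}^m\to\{0,1\}$. Each move has one of two prescribed types.

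- In a *chance move*, the outcome $s_j$ is $1$ with probability $q$ and $0$ otherwise.
- In a *choice move*, a player who has seen the earlier outcomes selects $\mu$ or $\nu$, and $s_j$ is drawn from the selected distribution.

The value $G$ of the game is the largest achievable probability that $\varphi(s)=1$. This is a game against nature [16] in which the player can only bias the outcomes slightly, as in [18].

**Lemma 3 (coin games are hard).** *From a quantified Boolean formula one can compute in polynomial time a coin game and a rational $\omega>0$ such that $G\ge1-\omega/2$ if the formula is true, and $G\le1-\omega$ if it is false.*

*Proof.* Let the formula be $\exists X_1\forall Y_1\cdots\exists X_k\forall Y_k\,\psi$, and put $\omega=\min\{q,1-q\}^k$. Choose $k'=O(k)$ such that $k\,e^{-2\chi^2k'}\le\omega/2$.

Represent each $Y_i$ by a chance move and each $X_i$ by a block of $k'$ choice moves, in the order of the quantifiers. Set $X_i=1$ exactly when at least $(\mu_1-\chi)k'$ outcomes of its block equal $1$. The circuit $\varphi$ evaluates $\psi$ on the resulting assignment.

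Suppose that the formula is true. The player follows a winning strategy, using $\mu$ throughout a block to request $X_i=1$ and $\nu$ to request $X_i=0$. Since $\nu_1=\mu_1-2\chi$, Hoeffding's inequality shows that each request fails with probability at most $e^{-2\chi^2k'}$. Hence $G\ge1-\omega/2$.

Suppose that the formula is false. Whatever the player does, the chance moves follow a refuting strategy with probability at least $\omega$. Hence $G\le1-\omega$. ∎

The next lemma turns the kink (6) into the payoff of a coin game. Its proof is in Appendix A.

**Lemma 4 (a circuit from one kink).** *Let $\varphi$ be a circuit on $\{0,1,2\}^m$, and let $R=2\sum_{j=1}^m4^j$. One can compute in polynomial time*

- *integers $R\le W_1\le\dots\le W_{2n}$ and $K\ge0$,*
- *a rational $\tau>0$, and*
- *a rational quadratic polynomial $Q$ with leading coefficient in $(0,\frac1{2R}]$,*

*with the following property. Let $S$ be the sum of $2n$ independent variables, the $i$-th of which equals $W_i$ with probability $q$ and $0$ otherwise. Then there is a function $f$ such that*

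$$
\mathbb E(D+S-K)^+=Q(D)+\tau f(D)\qquad\text{for }D=0,1,\dots,R,
$$

*and $f\big(\sum_j4^js_j\big)=\varphi(s)$ for all $s\in\{0,1,2\}^m$.*

*Proof of Theorem 1, parts 2 and 3.* Take a coin game and apply Lemma 4 to its circuit. Let $c$ be the leading coefficient of $\lambda Q$.

*The instance.* The periods are, in chronological order:

1. For $j=1,\dots,m$, one period of width $4^j$ if move $j$ is a chance move, and two periods of width $4^j$ if it is a choice move. The second period of a choice move is called *tight*.
2. Periods of widths $W_1,\dots,W_{2n}$.
3. A last period whose width makes $z^\circ$ equal to the sum of all earlier widths.

The widths are nondecreasing. The tight period of move $j$ receives the slack

$$
\delta_j=\frac{2cq^2}{h}\,16^j .
$$

Since $c\le\lambda/(2R)$ and $\lambda q^2/h\le1$, we have $0<\delta_j\le4^j$. Every other period receives a slack $\sigma_t\ge w_t$. These slacks can be realized under either restriction:

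- Under (A), take $a_t=\delta_j$ in the tight period of move $j$, and $a_t=w_t$ in all other periods.
- Under (B), we have $a_t=w_t(1-\rho)/(2\rho)\ge w_t$. Take $\underline x_t=a_t-\delta_j\ge0$ in the tight period of move $j$, and $\underline x_t=0$ in all other periods.

The bound $C$ is given by (5). All numbers have polynomial length.

*An exact relaxation.* Drop constraint (3) in all periods that are not tight. In the relaxed problem, the cost-to-go at the start of such a period depends only on $D$. It is obtained from (6) by repeated use of Lemmas 1 and 2, and it is always admissible.

The resulting optimal policy has $z_t\in[0,w_t]$ for $t<T$. It also has $z_T\ge0$, because $K\ge0$ and $D\le z^\circ$. In every period that is not tight, we have $I_{t-1}\le w_t\le\sigma_t$, since $I_0=0$ and $I_{t-1}\le w_{t-1}$ for $t>1$. Thus the dropped constraints hold, and the relaxation has value $\mathrm{RO}_H$.

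*The value.* Let $V_j$ be the cost-to-go before move $j$, and let $V_{m+1}$ be the cost-to-go after the last move. We show by backward induction that

$$
V_j(D)=Q_j(D)+\lambda\tau f_j(D)\qquad\text{for all integers }0\le D\le2\sum_{i<j}4^i,\tag{10}
$$

where $Q_j$ is a quadratic polynomial with leading coefficient $c$ that can be computed in polynomial time.

Applying Lemma 1 to (6) $2n$ times shows that $V_{m+1}(D)$ is an explicit affine function plus $\lambda\,\mathbb E(D+S-K)^+$. So Lemma 4 gives (10) for $j=m+1$, with $f_{m+1}=f$.

For the inductive step put $w=4^j$. If move $j$ is a chance move, Lemma 1 gives (10) with

$$
Q_j=\kappa w+(1-q)Q_{j+1}+qQ_{j+1}(\cdot+w),\qquad f_j=(1-q)f_{j+1}+qf_{j+1}(\cdot+w).
$$

If it is a choice move, Lemma 2 and Remark 1 give (10) with

$$
Q_j=2\kappa w+\mu Q_{j+1},\qquad f_j=\max\{\mu f_{j+1},\nu f_{j+1}\}.
$$

The recursion for $f_j$ is the dynamic program of the coin game, with the history encoded as $D=\sum_{i<j}4^is_i$. Therefore $f_1(0)=G$, and

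$$
\mathrm{RO}_H=Q_1(0)+\lambda\tau\,G .\tag{11}
$$

For the game of Lemma 3, the formula is false exactly when $\mathrm{RO}_H\le Q_1(0)+\lambda\tau(1-\omega)$. Since PSPACE is closed under complement, part 2 follows.

For part 3, let $\psi$ be a Boolean formula in $k$ variables. Use $2k$ chance moves, and let $\varphi$ accept when the first $k$ outcomes satisfy $\psi$ and the last $k$ are their complements. Then $G$ is $(q(1-q))^k$ times the number of satisfying assignments, which can be read off from (11). There are no tight periods, so the instance built under (B) also satisfies (A). ∎

## 3 Lower bounds, certificates and decision rules

Following [13], let $\mathrm{RWS}_H$ be the *wait-and-see* value, in which all orders may depend on the whole demand path. The *robust value of perfect information* is $\mathrm{RVPI}_H=\mathrm{RO}_H-\mathrm{RWS}_H$. Let $\mathrm{RwC}_H$ be the value when $x_1$ is fixed in advance and the later orders, the certificates, are chosen separately for each path. Clearly $\mathrm{RWS}_H\le\mathrm{RwC}_H\le\mathrm{RO}_H$.

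**Example 1.** Take $d=0$, demands in $[w,2w]$, and no constraint except $x_t\ge0$. Lemma 1 gives $\mathrm{RO}_H=T\kappa w$. Once the path is known, the inventory can be brought to zero in every remaining period. Hence $\mathrm{RWS}_H=0$ and $\mathrm{RwC}_H=\kappa w$.

The equivalence in [13, Theorem 3] therefore needs the certificates to be nonanticipative functions. It fails when they are chosen path by path. The corollaries below show that this loss cannot be repaired cheaply.

**Corollary 1 (robust value of perfect information).** *For basic instances satisfying (A), $\mathrm{RWS}_H$ is attained on the path of lowest demands or on the path of highest demands. Deciding whether $\mathrm{RVPI}_H\le\gamma$ is PSPACE-complete.*

*Proof.* Fix a path with cumulative demands $A_t$, and minimize the cost term by term.

Under the upper bound in (2), the optimal cumulative orders are $\min\{A_t,C\}$. The cost is $d\min\{A_T,C\}+p\sum_t(A_t-C)^+$, which is nondecreasing in the demands.

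Under the lower bound, the optimal cumulative orders are $A_t$ for $t<T$ and $\max\{A_T,C\}$ for $t=T$. The cost is $dA_T+(h+d)(C-A_T)^+$, which is convex in $A_T$.

In both cases an extreme path is worst, so $\mathrm{RWS}_H$ is computable in polynomial time. Theorem 1 gives the second claim. ∎

Now consider arbitrary linear problems with certificates and fixed recourse:

$$
\text{find }x\in\mathbb R^N\text{ such that }\ \forall u\in U\ \ \exists y:\quad A(u)x+By\ge b(u).\tag{12}
$$

Here $U$ is a rational polytope given by inequalities, and $A$ and $b$ are affine. The variables and the set $U$ need not resemble those of (1).

**Corollary 2 (no compact reformulation with certificates).** *Unless $\mathrm{NP}=\mathrm{PSPACE}$, no polynomial-time algorithm maps each basic instance and each $\gamma$ to a system (12) that is feasible exactly when $\mathrm{RO}_H\le\gamma$.*

*Proof.* For fixed $x$, the points $u$ that admit a certificate form a convex set, so only the vertices of $U$ matter. Each vertex defines a convex set of points $x$. By Helly's theorem, (12) is infeasible exactly when at most $N+1$ vertices already give an infeasible linear program. So feasibility of (12) is in coNP, and Theorem 1 would give $\mathrm{PSPACE}=\mathrm{coNP}=\mathrm{NP}$. ∎

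**Corollary 3 (no compact optimal decision rules).** *Suppose that every feasible basic instance has an optimal policy whose orders on the vertex tree are computed by a Boolean circuit of polynomial size. Then $\mathrm{PSPACE}=\Sigma_2^p$.*

*Proof.* To decide whether $\mathrm{RO}_H\le\gamma$, guess the circuit. Then check, for all vertex paths, that its orders are feasible and cost at most $\gamma$. ∎

Corollary 3 covers polynomial rules of any fixed degree and piecewise affine rules with polynomially many pieces, provided that their coefficients have polynomial length.

## 4 Approximation results

The reduction uses numbers with many digits, and the two cases in (11) differ by an exponentially small relative amount. The following result, obtained by standard rounding, shows that this is unavoidable under (A). Its proof is in Appendix C.

**Proposition 1 (approximation scheme).** *For feasible basic instances satisfying (A), $\mathrm{RO}_H$ can be computed within relative error $\epsilon\in(0,1)$ in time polynomial in the input length and in $1/\epsilon$.*

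The gap $\lambda\tau\omega/2$ given by Lemma 3 and (11) has polynomial encoding length. Hence $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ in Proposition 1, unless $\mathrm P=\mathrm{PSPACE}$.

## 5 Conclusions

Robust single-item inventory management with cumulative orders has been shown to be PSPACE-complete. A single bound on the total order separates it from a problem solved by affine policies. Thus convexity, a two-dimensional state and interval uncertainty do not allow the alternation of decisions and observations to be compressed, either into certificates or into decision rules.

The hardness concerns exact or highly accurate solutions. When (A) and (B) are imposed together, we have proved only #P-hardness and membership in PSPACE, and the precise complexity of that case remains open.

## Appendix A. Proof of Lemma 4

**Step 1: from the circuit to one equation.** We use the standard digit encoding for subset sum; see [9] for its use in games.

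For each input $s_j$, introduce binary variables $\beta_j,\beta_j',\beta_j''$ and the equations

$$
s_j-\beta_j-\beta_j'=0,\qquad \beta_j-\beta_j'-\beta_j''=0 .
$$

These determine the three bits uniquely from $s_j$. Write $\varphi$ as a circuit of NAND gates on the bits $\beta_j,\beta'_j$. For a gate with inputs $\alpha,\alpha'$, introduce a binary output $o$, a binary variable $o'$, and the equation

$$
\alpha+\alpha'+2o-o'=2 .
$$

Its unique solution has $o=\mathrm{NAND}(\alpha,\alpha')$. Finally, require the output of the circuit to equal $1$. For each $s$, this system has exactly $\varphi(s)$ binary solutions.

List first the $m$ equations containing $s_1,\dots,s_m$, in this order. Multiply the $i$-th equation by $4^i$ and add. Every residual is an integer of absolute value at most $3$, so the sum holds only if every equation holds.

Replace each binary variable that has a negative coefficient by its complement. We obtain even integers $u_1,\dots,u_r\ge0$ and $K_1$ such that

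$$
\#\Big\{\beta\in\{0,1\}^r:\ \sum_j4^js_j+\sum_iu_i\beta_i=K_1\Big\}=\varphi(s).\tag{13}
$$

**Step 2: a parabola with a bump.** Let $M=2^\ell$ be the least power of two with $M\ge R+\sum_iu_i+|K_1|+3$. Consider the $\ell+3$ weights

$$
1,\ 2,\ 4,\ \dots,\ 2^{\ell-1},\quad M-1,\quad M-1,\quad M+2,
$$

and let $S_0$ be the sum of a uniformly random subset of them. The first $\ell$ weights represent each of $0,\dots,M-1$ exactly once. The subset sums of the last three are

$$
0,\quad M-1\ (\text{twice}),\quad M+2,\quad 2M-2,\quad 2M+1\ (\text{twice}),\quad 3M .
$$

Hence, for integers $|y|\le M-3$,

$$
8M\Pr(S_0=2M-y)=2\cdot\mathbf 1_{y\ge2}+\mathbf 1_{y\ge-1}+\mathbf 1_{y\le2}+2\cdot\mathbf 1_{y\le-1}.
$$

The right-hand side equals $4,2,2,4$ at $y=-1,0,1,2$, and equals $3$ elsewhere. It is therefore the second difference of $\frac32y^2+e(y)$, where $e$ is the indicator of $\{0,1\}$.

The function $P(y)=\mathbb E(y+S_0-2M)^+$ satisfies

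$$
P(y+1)-2P(y)+P(y-1)=\Pr(S_0=2M-y).
$$

Consequently, for integers $|y|\le M-3$,

$$
P(y)=\frac{\frac32y^2+e(y)}{8M}+\text{(affine function of }y).\tag{14}
$$

The affine function is determined by $P(0)$ and $P(1)$. Each of these is obtained by summing eight arithmetic progressions, so it is computable in polynomial time.

Let $v_1,\dots,v_n$, with $n=r+\ell+3$, be the $u_i$ followed by the weights above. Let $Y$ be the sum of a uniformly random subset of the $v_i$, and put $K_0=K_1+2M>0$. Define

$$
f(D)=\sum_{\beta\in\{0,1\}^r}e\Big(D+\sum_iu_i\beta_i-K_1\Big).
$$

Average (14) at $y=D+\sum_iu_i\beta_i-K_1$ over $\beta$. For $D=0,\dots,R$ this gives

$$
\mathbb E(D+Y-K_0)^+=\tilde Q(D)+2^{-n}f(D).\tag{15}
$$

Here $\tilde Q$ is quadratic with leading coefficient $3/(16M)$. It is computable in polynomial time from the first two moments of $\sum_iu_i\beta_i$.

At $D=\sum_j4^js_j$, every argument of $e$ in the definition of $f$ is even. So $f(D)=\varphi(s)$ by (13).

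**Step 3: from fair to biased coins.** We adapt von Neumann's procedure [15]. Put

$$
\Lambda_0=R+\sum_iv_i+K_0+1,\qquad \Lambda_i=2^i\Lambda_0,
$$

and define

$$
W_{2i-1}=\Lambda_i,\qquad W_{2i}=\Lambda_i+v_i,\qquad K=K_0+\sum_{i=1}^n\Lambda_i .
$$

The $W_i$ are nondecreasing and at least $R$. Let $B_i,B_i'$ be independent Bernoulli variables with parameter $q$, attached to $W_{2i-1}$ and $W_{2i}$. Then

$$
D+S-K=\sum_{i=1}^n\Lambda_i(B_i+B_i'-1)+\Big(D+\sum_{i=1}^nv_iB_i'-K_0\Big).\tag{16}
$$

For $0\le D\le R$, the last bracket has absolute value less than $\Lambda_0$.

Let $E_0$ be the event that $B_i+B_i'=1$ for all $i$. It has probability $\pi=(2q(1-q))^n$. Conditionally on $E_0$, the $B_i'$ are independent fair bits.

Outside $E_0$, the sign of (16) is that of the last nonzero term of the first sum. It is positive exactly on the disjoint events

$$
E_i=\{B_i=B_i'=1,\ \text{and }B_k+B_k'=1\text{ for all }k>i\},\qquad i=1,\dots,n.
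$$

Therefore

$$
\mathbb E(D+S-K)^+=\pi\,\mathbb E(D+Y-K_0)^++\sum_{i=1}^n\mathbb E\big[(D+S-K)\mathbf 1_{E_i}\big].
$$

The last sum is affine in $D$. Its coefficients are computable in polynomial time, by linearity of expectation and independence of the pairs.

Together with (15), this proves the lemma with $\tau=\pi2^{-n}$. The leading coefficient of $Q$ is $3\pi/(16M)\le1/(2R)$. ∎

## Appendix B. Proof of Theorem 1, part 1

We carry out dynamic programming by Fourier–Motzkin elimination, as in [21]. The point is that the descriptions grow by only a constant factor in each period.

Let $F_t(y,A)$ be the cost-to-go before period $t$, given cumulative orders $y\ge0$ and cumulative demand $A$. Feasibility does not depend on the demands, so the domain of $F_t$ is $J_t\times\mathbb R$ for an interval $J_t$. Starting from $J_{T+1}=[0,\infty)$ and $F_{T+1}=0$, we have

$$
J_t'=J_{t+1}\cap[\underline s_t,\bar s_t],\qquad J_t=\big(J_t'-[\underline x_t,\bar x_t]\big)\cap[0,\infty).
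$$

These intervals are computed in polynomial time. We may assume $0\in J_1$, since otherwise the instance is infeasible. With $g_t(I)=\max\{h_tI,-p_tI\}$, the recursion is

$$
\Gamma(y',A)=d_ty'+\max_{\xi\in\{a_t,b_t\}}\big[g_t(y'-A-\xi)+F_{t+1}(y',A+\xi)\big],
$$

$$
F_t(y,A)=-d_ty+\min\big\{\Gamma(y',A):\ y'\in J_t'\cap[y+\underline x_t,\,y+\bar x_t]\big\}.
$$

**Size of the descriptions.** Suppose that $F_{t+1}$ is given as a maximum of $N$ affine functions. Then $\Gamma$ is a maximum of $4N$ affine functions $\Gamma_i$. Let $\mathcal P$ and $\mathcal N$ index those with positive and negative slope in $y'$, and put

$$\phi(A)=\min_{y'\in J_t'}\Gamma(y',A)\ge0.$$

Finitely many intervals have a common point exactly when they intersect pairwise. Apply this to $J'_t$, to $[y+\underline x_t,y+\bar x_t]$ and to the sublevel sets of the $\Gamma_i(\cdot,A)$. For $y\in J_t$ we get

$$
F_t(y,A)+d_ty=\max\Big\{\phi(A),\ \max_{i\in\mathcal P}\Gamma_i(y+\underline x_t,A),\ \max_{i\in\mathcal N}\Gamma_i(y+\bar x_t,A)\Big\}.\tag{17}
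$$

The last term is omitted if $\bar x_t=\infty$.

By the same argument, $\phi$ is the maximum of $O(N^2)$ affine functions of $A$, of three kinds:

- the $\Gamma_i$ that do not depend on $y'$;
- the $\Gamma_i$ with $i\in\mathcal P$ evaluated at the left endpoint of $J_t'$, and those with $i\in\mathcal N$ evaluated at the right endpoint if it is finite;
- the convex combinations of one function from $\mathcal P$ and one from $\mathcal N$ in which $y'$ cancels.

Delete repetitions, and then delete every function that is nowhere strictly above all the others. This can be tested by comparing pairs of crossing points. What remains is the list of affine pieces of $\phi$.

This list has $O(N)$ entries. Indeed, the epigraph of $\phi$ is a planar projection of a polyhedron in $\mathbb R^3$ defined by at most $4N+2$ inequalities. Such a polyhedron has $O(N)$ faces by Euler's formula, and distinct edges of the projection have distinct faces as preimages. By (17), $F_t$ is a maximum of $O(N)$ affine functions.

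Store all coefficients as unreduced fractions. Each new coefficient is obtained from a bounded number of old coefficients and data by a bounded number of arithmetic operations. So bit lengths also grow by at most a constant factor per period. If $L$ is the input length, every description has length $2^{O(T)}L^{O(1)}$.

**Space.** The map from the description of $F_{t+1}$ to that of $F_t$ uses a bounded number of nested loops over indices, together with addition, multiplication and comparison of integers. It is therefore computable in space logarithmic in the length of its input, which is $O(T+\log L)$.

We compose the $T$ maps without storing their outputs, recomputing each bit when it is needed [1, Chapter 4]. This takes space $O(T(T+\log L))$, in addition to the polynomial space that holds the data and the intervals. One more step of the same kind compares $F_1(0,0)=\mathrm{RO}_H$ with $\gamma$. ∎

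## Appendix C. Proof of Proposition 1

Let $w=\max_tw_t$. If $w=0$, the problem is a linear program. Otherwise the widest period alone shows that $\mathrm{RO}_H\ge\kappa w$. Put

$$
\Delta=\frac{\epsilon\kappa w}{3(d+h+p)T^2}.
$$

We work on the vertex tree, with the cumulative orders $y_t$ as variables. The constraints are $0\le y_1\le\dots\le y_T$ and (2). We round down to multiples of $\Delta$ in three steps.

1. Round all $a_t$ and $b_t$. The feasible set is unchanged, and each cumulative demand moves by less than $T\Delta$.
2. Round $C$. A feasible policy for either value of $C$ becomes feasible for the other when each $y_t$ is truncated at the upper bound, or $y_T$ is raised to the lower bound. No variable moves by more than $\Delta$.
3. Restrict the $y_t$ to multiples of $\Delta$. Rounding them down preserves all constraints.

Each step changes the optimal value by at most $(d+h+p)T^2\Delta$. The total error is therefore at most $\epsilon\,\mathrm{RO}_H$.

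Let $\underline A_t$ and $\bar A_t$ be the least and greatest cumulative demands of the rounded instance, and let $C$ now denote the rounded bound. Under the upper bound in (2), project each $y_t$ onto $[\min\{\underline A_t,C\},\min\{\bar A_t,C\}]$. Under the lower bound, project $y_t$ onto $[\underline A_t,\bar A_t]$ for $t<T$, and project $y_T$ onto $[\max\{\underline A_T,C\},\max\{\bar A_T,C\}]$.

The endpoints of these intervals are nondecreasing in $t$, so feasibility is preserved. Each $y_t$ moves towards the cumulative demand, and $d<p$, so no path becomes more expensive.

Both $y_t$ and the cumulative demand now take $O(T(1+w/\Delta))=O(T^3/\epsilon)$ values in each period. Dynamic programming on these states solves the rounded problem in polynomial time. ∎
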